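# Polynomial-time and accelerated convergence of annealed underdamped Langevin particles for regular targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy particle methods with momentum for minimizing a kernel discrepancy with bounded smooth features. Examples are the maximum mean discrepancy (MMD), the kernel Stein discrepancy and the root-mean-square error of a two-layer network. Guarantees based on a uniform log-Sobolev inequality are exponential in the inverse temperature. We show that an annealed N-particle underdamped Langevin algorithm with a look-ahead gradient has polynomial complexity when the regularized minimizers alone satisfy a Poincaré inequality. If the log-density of the target relative to the prior lies in the feature space, it reaches discrepancy $\varepsilon$ in $\widetilde O(\varepsilon^{-1/2})$ iterations. On this class, the overdamped algorithm with bounded stepsizes needs $\Omega(\varepsilon^{-1})$ iterations under every temperature schedule. On the torus, we also obtain global polynomial-time MMD minimization with the Gaussian kernel, for every target whose log-density has more than $d/2$ Sobolev derivatives.

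## 1 Introduction

Training a wide two-layer network, minimizing the MMD and minimizing the kernel Stein discrepancy (KSD) are convex problems over probability measures. The mean-field Langevin dynamics solves them after an entropy term of weight $\lambda$, the temperature, has been added. It converges exponentially when every proximal Gibbs distribution satisfies a log-Sobolev inequality (LSI) with a common constant (Chizat, 2022; Nitanda et al., 2022). The same hypothesis underlies the guarantees for its discretization, the N-particle Langevin algorithm (N-LA; Suzuki et al., 2023a).

Adding momentum gives the mean-field underdamped Langevin dynamics (MULD), analyzed by Chen et al. (2024). Fu and Wilson (2023) discretize it into the N-particle underdamped Langevin algorithm (N-ULA), and ask whether momentum offers a worst-case advantage in the mean-field setting.

Two obstacles remain. First, the general lower bound on the uniform LSI constant is $e^{-O(1/\lambda)}$. Solving the original problem requires $\lambda\to0$, so the resulting complexity bounds are exponential in the inverse accuracy. Second, these bounds do not show the square-root improvement that momentum gives in convex optimization, and a comparison of upper bounds cannot separate two algorithms.

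### A summary of our work

We address both obstacles for quadratic objectives with bounded $C^3$ features. Our algorithm lowers the temperature geometrically, uses damping $\sqrt\lambda$, and evaluates the gradient half a step ahead. It starts from the prior and uses one gradient per particle per iteration.

1. **Polynomial complexity.** We replace the uniform LSI by a Poincaré inequality, with constant $\alpha$, for the minimizers at temperatures at least $\lambda$. The numbers of iterations and particles are polynomial in $d$, $1/\alpha$ and $1/\lambda$ (Theorem 2).
2. **Acceleration.** Under a source condition of radius $R$, discrepancy $\varepsilon$ is reached in $\widetilde O(\varepsilon^{-1/2})$ iterations, with a prefactor polynomial in $d$ and $e^R$ (Corollary 3).
3. **Separation.** On the torus, under the same condition and with stepsizes at most one, N-LA needs $\Omega(\varepsilon^{-1})$ iterations and its momentum variants need $\Omega(\varepsilon^{-1/2})$ (Theorem 4).
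4. **MMD minimization.** For Gaussian and sufficiently smooth Matérn kernels on the torus, the algorithm converges in polynomial time to every target with log-density in $H^r$, $r>d/2$ (Theorem 5). Nothing is assumed about the trajectory.

**Organization.** Section 2 gives the setting and earlier work. Section 3 contains the algorithm and the main results, and Section 4 the applications. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We treat two state spaces $\mathcal X$ together:

- $\mathbb R^d$, with prior $\pi_0=\mathcal N(0,I_d)$ and $\omega=1$;
- $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with uniform prior $\pi_0$ and $\omega=0$.

The space $\mathcal H$ is a real separable Hilbert space. The empirical measure of $\mathbf x=(x^1,\dots,x^N)$ is $\mu_{\mathbf x}$. We use $\mathsf{KL}$, $\chi^2$ and $\|\cdot\|_{\mathsf{TV}}$ for the usual divergences. The letters $c,C$ denote positive universal constants unless a dependence is indicated.

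### 2.2 Background

Given a feature map $\Phi:\mathcal X\to\mathcal H$, into which the target is absorbed, define

$$\mathcal D(\rho)=\Big\|\int\Phi\,d\rho\Big\|,\qquad F(\rho)=\tfrac12\mathcal D(\rho)^2,\qquad D_\rho F(\rho,x)=D\Phi(x)^*\int\Phi\,d\rho .$$

The regularized problem is

$$\min_\rho\ F(\rho)+\lambda\,\mathsf{KL}(\rho\|\pi_0).\tag{1}$$

On $\mathbb R^d$, this is entropic regularization together with weight decay of the same strength. Write $\pi_w\propto e^{-\langle w,\Phi\rangle}\pi_0$. The minimizer of (1) is $\rho_\lambda=\pi_{w_\lambda}$, where $\lambda w_\lambda=\int\Phi\,d\rho_\lambda$ (Appendix A).

The underdamped dynamics for (1) is

$$dx_t=v_t\,dt,\qquad dv_t=-\big(\gamma v_t+\lambda\omega x_t+D_\rho F(\mathrm{Law}(x_t),x_t)\big)dt+\sqrt{2\gamma\lambda}\,dB_t.\tag{MULD}$$

Its equilibrium is $\mu^\lambda=\rho_\lambda\otimes\mathcal N(0,\lambda I_d)$. N-ULA replaces the law by an empirical measure, freezes the force at the start of each step, and integrates the remaining linear equation exactly.

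### 2.3 Definitions and assumptions

A measure $\pi$ satisfies a *Poincaré inequality with constant $\alpha$* if $\alpha\operatorname{Var}_\pi f\le\int|\nabla f|^2d\pi$ for all smooth $f$.

**Assumption 1 (Features).** $\Phi$ is $C^3$, and $\|D^l\Phi(x)\|_{\rm op}\le1$ for all $x$ and $l=0,1,2,3$.

Any finite bounds reduce to these after multiplying $\Phi$ by a constant.

**Assumption 2 (Regular path down to $\lambda$).** There are $\alpha\in(0,1]$ and $R\ge1$ such that, for every $\lambda'\ge\lambda$, the measure $\rho_{\lambda'}$ satisfies a Poincaré inequality with constant $\alpha$ and $\|w_{\lambda'}\|\le R$.

For $\lambda\le1$, the second requirement always holds with $R=1/\lambda$.

**Assumption 3 (Source condition).** There are $R\ge1$ and $w_*\in\mathcal H$ with $\|w_*\|\le R$ and $\mathcal D(\pi_{w_*})=0$.

Assumption 3 implies Assumption 2 for every $\lambda$, with the same $R$ and $\alpha=e^{-2R}$ (Appendix C.1).

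### 2.4 Related work

Chizat (2022) proves convergence under logarithmically slow annealing. The closest precedent for our schedule is Suzuki et al. (2023b). They anneal the overdamped dynamics geometrically for classification, where a small logistic loss keeps the LSI constant under control. Wang and Chizat (2026) study local convergence of the overdamped dynamics. Kook et al. (2024) and Chewi et al. (2024) prove LSIs that are uniform in $N$, with constants that deteriorate exponentially at low temperature.

Building on Lu (2026), Monmarché (2026) proves an accelerated continuous-time rate for MULD when the free energy is displacement convex. Our objectives generally lack this property.

For MMD descent with smooth kernels, Arbel et al. (2019) and Kang et al. (2026) impose conditions along the trajectory, while Chen et al. (2025) and Tian et al. (2026) modify the discrepancy. Chizat et al. (2026) obtain rates for the noiseless flow that are global for the Coulomb kernel and local for smoother Riesz kernels. KSD descent was introduced by Korba et al. (2021).

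Our hypocoercive corrector is a variant of that of Dolbeault et al. (2015); see also Fan et al. (2026). Including the interaction energy in the $L^2$ norm follows Addala et al. (2021). The look-ahead is Nesterov's (1983) idea, and the $\chi^2$ analysis of an interpolated scheme is related to Chewi et al. (2022). Problem (1) also has a convex dual, which can be solved with an inner sampler (Oko et al., 2022). Our results concern the interacting particles themselves.

## 3 Annealed N-particle underdamped Langevin algorithm

Reducing the damping in N-ULA is not sufficient. On a quadratic mode of unit curvature, its one-step matrix has determinant $1-\gamma h+h^2/2$ to leading order in $h$ and $\gamma$. Stability thus asks for $h\lesssim\gamma$, which cancels the benefit of small damping. The look-ahead in step 2(a) removes this restriction.

> **Algorithm 1.** Input: temperatures $\lambda_0>\dots>\lambda_J=\lambda$, stage lengths $K_0,\dots,K_J$, stepsize $h$.
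>
> 1. Draw $(x^i,v^i)\sim\pi_0\otimes\mathcal N(0,\lambda_0I_d)$ independently for $i=1,\dots,N$.
> 2. For $j=0,\dots,J$, repeat (a) and (b) $K_j$ times.
>
>    (a) Set $\tilde x^i=x^i+\frac h2v^i$ and $G^i=D_\rho F(\mu_{\tilde{\mathbf x}},\tilde x^i)$.
>
>    (b) With $G^i$ frozen, advance each particle for time $h$ along
>    $$dx^i=v^i dt,\qquad dv^i=-\big(\sqrt{\lambda_j}\,v^i+\lambda_j\omega x^i+G^i\big)dt+\sqrt2\,\lambda_j^{3/4}dB^i .$$
>
>    Between stages, multiply all velocities by $\sqrt{\lambda_{j+1}/\lambda_j}$.
> 3. Return the positions $\mathbf x_K$, where $K=\sum_jK_j$.

Step 2(b) is an explicit Gaussian update. Our parameters are given in (10) and depend only on $\lambda,R,\alpha,d$.

### 3.1 Convergence analysis

We measure the distance to equilibrium by

$$\mathcal E_\lambda(\mu)=\frac1\lambda\chi^2(\mu\|\mu^\lambda)+\frac1{\lambda^2}\Big\|\int\Phi\,d\mu-\int\Phi\,d\rho_\lambda\Big\|^2,$$

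and set $a=\alpha/(28R)$.

**Theorem 1 (Dynamics at a fixed temperature).** *Let Assumptions 1 and 2 hold. Suppose $\mu_0$ has a bounded density with respect to $\mu^\lambda$ and $\mathcal E_\lambda(\mu_0)<a/12$. Then MULD with $\gamma=\sqrt\lambda$ satisfies*

$$\mathcal E_\lambda(\mu_t)\le3\,\mathcal E_\lambda(\mu_0)\,e^{-a\sqrt\lambda\,t/3}.$$

Annealing removes the need for a warm start.

**Theorem 2 (Annealed algorithm).** *Let $\lambda,p\in(0,1]$, let Assumptions 1 and 2 hold, and put $\Gamma=2Rd\log(e/\lambda)/\alpha$. Algorithm 1 with the parameters (10) has*

$$\Gamma^{-C}\le h\le1,\qquad K\le\Gamma^C\lambda^{-1/2}.$$

*If $N\ge\Gamma^C\lambda^{-7/2}\log(2/p)$, then with probability at least $1-p$,*

$$\Big\|\int\Phi\,d\mu_{\mathbf x_K}-\int\Phi\,d\rho_\lambda\Big\|\le\lambda,\qquad\text{and hence}\qquad\mathcal D(\mu_{\mathbf x_K})\le(R+1)\lambda .$$

*Moreover, $\|\mathrm{Law}(x^i_K)-\rho_\lambda\|_{\mathsf{TV}}\le\sqrt\lambda+p$ for every $i$.*

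**Corollary 3 (Acceleration).** *Let Assumptions 1 and 3 hold and $\varepsilon,p\in(0,1]$. Put $\lambda=\varepsilon/(R+1)$ and $\Gamma'=e^Rd\log(e/\varepsilon)$. With*

$$K\le\Gamma'^{\,C}\varepsilon^{-1/2}\qquad\text{and any}\qquad N\ge\Gamma'^{\,C}\varepsilon^{-7/2}\log(2/p),$$

*Algorithm 1 achieves $\mathcal D(\mu_{\mathbf x_K})\le\varepsilon$ with probability at least $1-p$.*

For the lower bounds, call a method on the torus a *linear scheme* if its query points $\mathbf x_0,\dots,\mathbf x_{K-1}$ and output $\mathbf x_K$ satisfy

$$x^i_k=\xi^i_k-\sum_{l<k}c_{kl}\,D_\rho F(\mu_{\mathbf x_l},x^i_l).$$

Here the $c_{kl}$ are deterministic, and the law of the force-free array $(\xi^i_k)$ is invariant under a common translation. The *gain* of the scheme is $\mathcal G=\max_{k\le K}\sum_l|c_{kl}|$.

Consider uniform initialization, stepsizes at most one, and arbitrary deterministic temperature and damping schedules. N-LA is then a linear scheme with $\mathcal G\le K$. N-ULA and Algorithm 1 are linear schemes with $\mathcal G\le2K^2$, because a unit force applied during one step changes the velocity by at most one.

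**Theorem 4 (Lower bounds).**

*(a) For each $0<\varepsilon\le1/24$ there is an instance on $\mathbb T^2$, satisfying Assumptions 1 and 3 with $R=2$, with the following property. For every $N$, a linear scheme with $\mathcal G\le1/(36\varepsilon)$ reaches $\mathcal D\le\varepsilon$ with probability at most $1/6$.*

*(b) Fix a Matérn kernel of order $s>7/2$ on $\mathbb T$, as in Section 4.2. For each sufficiently small $\varepsilon$ there is a target, satisfying Assumption 3 with $R=1$, on which every mean-field linear scheme needs $\mathcal G\ge c_s\varepsilon^{-1+1/s}$ to reach $\mathcal D\le\varepsilon$. Here mean-field means that $\mu_{\mathbf x_l}$ is replaced by $\mathrm{Law}(x_l)$.*

| Method | Iterations to reach $\mathcal D\le\varepsilon$ |
|---|---|
| N-LA or N-ULA, uniform-LSI analysis with $\lambda\asymp\varepsilon$ | $\exp(O(1/\varepsilon))$ |
| N-LA, any temperature schedule (Theorem 4) | $\Omega(\varepsilon^{-1})$ |
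| N-ULA or Algorithm 1, any schedule (Theorem 4) | $\Omega(\varepsilon^{-1/2})$ |
| **Algorithm 1** (Corollary 3) | $\widetilde O(\varepsilon^{-1/2})$ |

*Table 1: Complexity under Assumptions 1 and 3, with $R$ and $d$ fixed. The lower bounds are on the torus with stepsizes at most one.*

### 3.2 Proof sketches

We view the interaction as a feedback loop. A single particle moves in the equilibrium potential and receives an input field $z$. Its output is the feature error $e$. Lemma 1 gives a quadratic form $Q$, equivalent to $\chi^2$, with

$$\dot Q\le-\tfrac a2\chi^2-\langle z,\dot e+ae\rangle+\text{remainder}.$$

The loop is closed by $z=e/\lambda$. The middle term is then a total derivative plus a negative term, so the rate in rescaled time does not depend on the interaction strength $1/\lambda$.

In discrete time, freezing the field replaces the interaction energy by one of its tangent planes. Changing planes between steps injects energy. With the look-ahead, this injection is controlled by the error of the trapezoidal rule, which is of third order.

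The field is computed from the same particles that it drives, so the usual law of large numbers does not apply. Lemma 3 bounds the sampling error for any adaptively chosen field, in terms of its size alone. Lemma 4 then shows that each stage provides a warm start for the next.

### 3.3 Discussion of the complexity results

Stage $j$ lasts a time proportional to $\lambda_j^{-1/2}$, and the temperatures are geometric. At large times $t$, the damping is therefore proportional to $1/t$ and the temperature to $1/t^2$. Algorithm 1 is thus a noisy particle version of the equation of Su et al. (2016) for Nesterov's method.

Corollary 3 and Theorem 4(a) give a worst-case advantage of momentum on this class, which answers the question of Fu and Wilson (2023) there. Since $1-1/s>5/7$, part (b) shows that an advantage over the mean-field overdamped scheme persists for one fixed kernel.

## 4 Applications of Algorithm 1

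In each example we scale $\Phi$ by a constant so that Assumption 1 holds. The other assumptions are verified in Appendix C.

### 4.1 Training mean-field neural networks

Let the neuron $\sigma(x;a_i)$ be $C^3$ in its parameter $x$, and bounded together with its first three derivatives. For data $(a_i,b_i)_{i\le n}$, take $\Phi(x)\propto(\sigma(x;a_i)-b_i)_{i\le n}$. Then $F$ is proportional to the squared loss.

Assumption 3 holds, with a data-dependent $R$, whenever the label vector lies in the relative interior of the convex hull of the neuron outputs. Training loss $\varepsilon$ is then reached in $\widetilde O(\varepsilon^{-1/4})$ iterations.

### 4.2 Density estimation via MMD minimization

On $\mathbb T^d$, let $k(x)=\sum_{n\in\mathbb Z^d}k_ne^{in\cdot x}$ be one of the following kernels:

- the periodized Gaussian kernel, $k_n\propto e^{-\sigma^2|n|^2/2}$;
- the Matérn kernel, $k_n\propto(1+|n|^2)^{-s}$ with $s>d/2+3$.

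Let $\mathcal H$ be its reproducing kernel Hilbert space and $\Phi(x)=k(x-\cdot)-k*\pi$. Then $\mathcal D(\rho)=\mathrm{MMD}(\rho,\pi)$.

**Theorem 5 (Global MMD minimization).** *Let $\pi\propto e^\varphi$ with $\varphi\in H^r(\mathbb T^d)$ and $r>d/2$. For $\varepsilon,p\in(0,1]$, Algorithm 1 achieves $\mathrm{MMD}(\mu_{\mathbf x_K},\pi)\le\varepsilon$ with probability at least $1-p$, using*

$$K,N\le C_{\pi,k}\,\varepsilon^{-C}\log(2/p).$$

*The exponent $C$ is universal. For the Matérn kernel with $r\ge s$, one can take $K=\widetilde O(\varepsilon^{-1/2})$.*

### 4.3 Kernel Stein discrepancy minimization

Let $\pi\propto e^\varphi$ with $\varphi\in C^\infty(\mathbb T^d)$. Let $\mathcal H$ consist of vector fields with components in the Matérn space of order $s>d/2+4$. Define $\Phi$ by

$$\langle\xi,\Phi(x)\rangle\propto(\operatorname{div}\xi+\xi\cdot\nabla\varphi)(x).$$

Then $\mathcal D$ is proportional to the KSD. Assumption 3 holds for every such target, so KSD $\varepsilon$ is reached in $\widetilde O(\varepsilon^{-1/2})$ iterations, with a target-dependent constant.

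## 5 Discussion

For quadratic objectives, annealing reduces the isoperimetric requirement to the path of minimizers. Under a source condition, momentum provably improves on every bounded-step overdamped schedule.

Several limitations remain. We have not optimized the exponent of $\Gamma$ or the particle count, and we report no experiments. The schedule needs bounds on $R$ and $\alpha$, and the factor $e^R$ can be large. Theorem 4 concerns linear schemes and is not an oracle lower bound. Finally, we do not know whether Theorem 5 extends to singular targets or to densities that vanish.

## A Supplementary background

In the appendices, $|\cdot|$ denotes Euclidean and Hilbert norms, and $\|\cdot\|$ denotes the $L^2$ norm with respect to the current equilibrium.

### A.1 The minimizers

Let $A(w)=\log\int e^{-\langle w,\Phi\rangle}d\pi_0$. This function is convex, with $-\nabla A(w)=m(w):=\int\Phi\,d\pi_w$. The unique minimizer $w_\lambda$ of $\frac\lambda2|w|^2+A(w)$ satisfies $\lambda w_\lambda=m(w_\lambda)$.

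The objective (1) at $\rho$ exceeds its value at $\pi_{w_\lambda}$ by

$$\tfrac12\Big|\int\Phi\,d\rho-m(w_\lambda)\Big|^2+\lambda\,\mathsf{KL}(\rho\|\pi_{w_\lambda}).$$

Hence $\rho_\lambda=\pi_{w_\lambda}$. We also use the identity

$$\mathcal J(w,w'):=\mathsf{KL}(\pi_w\|\pi_{w'})+\mathsf{KL}(\pi_{w'}\|\pi_w)=\langle m(w)-m(w'),w'-w\rangle.\tag{2}$$

### A.2 Rescaled variables

At temperature $1/\beta$, multiply velocities by $\sqrt\beta$ and divide time by $\sqrt\beta$. The rescaled velocities do not jump between stages. Step $k$ starts at a time $t_k$, has length $\tau=h/\sqrt\beta$, and reads

$$dx=v\,dt,\qquad dv=-\big(v+\omega x+D\Phi(\tilde x_k)^*y_k\big)dt+\sqrt2\,dB,\qquad\tilde x_k=x_{t_k}+\tfrac\tau2v_{t_k}.\tag{3}$$

In Algorithm 1, the field is $y_k=\frac\beta N\sum_i\Phi(\tilde x^i_k)$.

For a deterministic sequence $(y_k)$, we call the solution of (3) started from $\Pi_0=\pi_0\otimes\mathcal N(0,I_d)$ the *tracer*, and write $\mu_t$ for its law. For a random sequence, $\mu_t$ means this deterministic function of the fields, evaluated at their realized values.

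At a fixed temperature, write

$$w=w_{1/\beta},\qquad\pi=\pi_w,\qquad\Pi=\pi\otimes\mathcal N(0,I_d),\qquad U=\tfrac\omega2|x|^2+\langle w,\Phi\rangle .$$

Let $g_t=d\mu_t/d\Pi$, $u_t=g_t-1$ and $e_t=\int\Phi\,u_t\,d\Pi$. Then

$$\mathcal E_{1/\beta}(\mu_t)=\beta\|u_t\|^2+|\beta e_t|^2,\qquad\dot e_t=\int D\Phi\,v\,u_t\,d\Pi,\qquad|\dot e_t|\le\|u_t\|.\tag{4}$$

The last bound is Bessel's inequality in $v$.

Let $P_t$ be the semigroup generated by $\mathcal L=v\cdot\nabla_x-(v+\nabla U)\cdot\nabla_v+\Delta_v$. Suppose a process has this generator plus a bounded adapted force $f_t$. By Itô's formula, its relative density satisfies

$$\langle u_t,\phi\rangle=\langle u_0,P_t\phi\rangle+\int_0^t\langle S_r,\nabla_vP_{t-r}\phi\rangle\,dr,\qquad\phi\in C_b^2,\tag{5}$$

with $S_t=g_t\,\mathbb E[f_t\mid x_t,v_t]$.

## B Helpful lemmas

**Lemma 1 (Forced hypocoercivity).** *Suppose $|w|\le R$ and $\pi$ has Poincaré constant $\alpha$. There is a quadratic form $Q$ on mean-zero functions, with $\frac14\|u\|^2\le Q(u)\le\frac34\|u\|^2$, that has the following property. Let $u$ solve (5) with $u_0\in L^2(\Pi)$ of mean zero and $S_t=-D\Phi^*z_t+G_t$, where $z$ is bounded and $G\in L^2_tL^2(\Pi)$. Then*

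$$\frac d{dt}Q(u_t)\le-\frac a2\|u_t\|^2-\langle z_t,\dot e_t+ae_t\rangle+2\|G_t\|^2 .$$

*Proof.* Write $I=\|\nabla_vu\|^2$. The energy identity is

$$\tfrac12\tfrac d{dt}\|u\|^2=-I+\langle S,\nabla_vu\rangle .$$

For smooth compactly supported data it follows by integration by parts. Indeed, the adjoint of $P_t$ is $P_t$ with the velocity reversed, and it preserves $C_b^2$. The identity bounds $\|u_t\|^2+\int_0^tI$ by $\|u_0\|^2+\int_0^t\|S\|^2$. Since (5) determines $u$, the identity extends to all $L^2$ data by density.

Gaussian integration by parts gives $\langle D\Phi^*z,\nabla_vu\rangle=\langle z,\dot e\rangle$. Therefore

$$\tfrac12\tfrac d{dt}\|u\|^2\le-\tfrac34I-\langle z,\dot e\rangle+\|G\|^2.\tag{6}$$

Let $\mathbb E_v$ denote the Gaussian average in $v$, and define

$$\varrho=\mathbb E_vu,\qquad j=\mathbb E_v[vu]=\mathbb E_v\nabla_vu,\qquad\Theta=\mathbb E_v[(v\otimes v-I_d)u]=\mathbb E_v[v\otimes\nabla_vu].$$

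Bessel's inequality and the Gaussian Poincaré inequality give

$$\|j\|^2\le I,\qquad\|\Theta\|^2\le I,\qquad\|\varrho\|^2+\|j\|^2\le\|u\|^2\le\|\varrho\|^2+I .$$

Let $\psi$ solve $\nabla^*\nabla\psi=\varrho$, with the adjoint taken in $L^2(\pi)$, and put $\kappa=R/\alpha\ge1$. The Poincaré inequality gives $\|\nabla\psi\|^2\le\|\varrho\|^2/\alpha$. Since $\nabla^2U\succeq-RI_d$, the integrated Bochner formula gives

$$\|\nabla^2\psi\|^2\le\|\varrho\|^2+R\|\nabla\psi\|^2\le2\kappa\|\varrho\|^2 .$$

Testing the equation against functions of $x$ yields $\partial_t\varrho=\nabla^*j$. Thus $\partial_t\nabla\psi$ is the orthogonal projection of $j$ onto gradients. Testing against $\xi(x)\cdot v$ yields

$$\langle\partial_tj,\xi\rangle=-\langle\varrho,\nabla^*\xi\rangle+\langle\Theta,\nabla\xi\rangle-\langle j,\xi\rangle+\langle S,\xi\rangle .$$

This extends to $\xi\in H^1(\pi)$, because $\nabla^2U$ is bounded. Take $\xi=\nabla\psi$ and note that $\langle D\Phi^*z,\nabla\psi\rangle=\langle z,e\rangle$. We obtain

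$$\begin{aligned}\tfrac d{dt}\langle j,\nabla\psi\rangle&\le-\|\varrho\|^2+\sqrt\kappa\,\|\varrho\|\big((1+\sqrt2)\sqrt I+\|G\|\big)+I-\langle z,e\rangle\\&\le-\tfrac12\|\varrho\|^2+7\kappa I+\kappa\|G\|^2-\langle z,e\rangle .\end{aligned}$$

Set $Q=\frac12\|u\|^2+a\langle j,\nabla\psi\rangle$, where $a=1/(28\kappa)$. The second term is at most $\|u\|^2/56$ in absolute value. Adding $a$ times the last display to (6) proves the claim. ∎

**Lemma 2 (Moments of the tracer).** *Let $T\ge1$ and $M=C_0R^3d^2T$, where $C_0$ is a large universal constant. Suppose $|w|\le R$ and all fields applied before time $t\le T$ have norm at most $2R$. Then $\mathbb E|v_t|^3\le M$. If $t$ is interior to step $k$, then also*

$$|e_t''|\le M,\qquad|e_t'''|\le M,\qquad\mathbb E\big[g_t(x_t,v_t)|b_t|^2\big]\le M^2\tau^2\|g_t\|^2,$$

*where $b_t=(D\Phi(x_t)-D\Phi(\tilde x_k))^*y_k$.*

*Proof.* Couple the tracer with the process having $y=0$, which is stationary with law $\Pi_0$. The difference of their pairs $(\omega x,v)$ solves a stable linear equation with input bounded by $2R$. Hence, for every $q\ge2$, the $L^q$ norms of $v_t$ and $\omega x_t$ are at most $C(R+\sqrt{dq})$.

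Let $\mathsf a$ be the drift of $v$ in (3). Itô's formula gives

$$e''=\mathbb E\big[D^2\Phi[v,v]+D\Phi\,\mathsf a\big],$$

$$e'''=\mathbb E\big[D^3\Phi[v,v,v]+3D^2\Phi[v,\mathsf a]+2\Delta\Phi-D\Phi(\mathsf a+\omega v)\big].$$

This proves the first three bounds.

Girsanov's theorem gives $\int(d\mu_t/d\Pi_0)^3d\Pi_0\le e^{6R^2T}$. Also $d\Pi_0/d\Pi\le e^{2R}$. Thus $\int g_t^3d\Pi\le e^q$ for $q=10R^2T$. By Hölder's inequality and interpolation,

$$\mathbb E[g_t|b_t|^2]\le\Big(\int g_t^2d\Pi\Big)^{1-2/q}\Big(\int g_t^3d\Pi\Big)^{1/q}\big(\mathbb E|b_t|^{2q}\big)^{1/q}.$$

Since $|b_t|\le2R|x_t-\tilde x_k|$, the last factor is at most $CR^2\tau^2(R^2+dq)$. The claim follows because $\|g_t\|\ge1$. ∎

**Lemma 3 (Averaging under an adaptive field).** *Let $N$ particles start independently from $\Pi_0$ and follow (3), with independent noises, step lengths $\tau_l$ and common adapted fields $y_l$. Fix deterministic $\bar y_l\in\mathcal H$, an index $k$, and a measurable Hilbert-valued function $f$ with $|f|\le1$. There is a random variable $\Xi\ge0$ such that*

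$$\Big|\frac1N\sum_if(x^i_{t_k},v^i_{t_k})-\int f\,d\mu_{t_k}\Big|\le\Xi\,\exp\Big(\frac14\sum_{l<k}\tau_l|y_l-\bar y_l|^2\Big),\tag{7}$$

$$\mathbb P(\Xi\ge\nu)\le2e^{-N\nu^2/(8(k+1))},\qquad\mathbb E\,\Xi^2\le4(k+1)/N.\tag{8}$$

*Proof.* Let $\mathcal F=\bigoplus_{n\ge0}\mathcal H^{\otimes n}$ and $\mathbf e(y)=(y^{\otimes n}/\sqrt{n!})_n$, so that $\langle\mathbf e(y),\mathbf e(y')\rangle=e^{\langle y,y'\rangle}$. Put $\mathbf e_l=\mathbf e(\sqrt{\tau_l/2}\,(y_l-\bar y_l))$.

*One step.* Start from $Z=(x,v)$, and let $Z'$ be the result of step $l$ with field $\bar y_l$. Let $\xi\sim\mathcal N(0,I_d)$ be the normalized Brownian increment. For any Hilbert-valued $\phi$ with $|\phi|\le1$, Girsanov's theorem expresses the mean of $\phi$ after a step with field $y_l$ as

$$\mathbb E\big[\phi(Z')e^{\theta\cdot\xi-|\theta|^2/2}\big],\qquad\theta=-\sqrt{\tau_l/2}\,D\Phi(\tilde x)^*(y_l-\bar y_l).$$

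Expand the exponential as $\sum_n\langle\theta^{\otimes n},H_n(\xi)\rangle/n!$, where the $H_n$ are the Hermite tensors. By Bessel's inequality, the coefficients $\phi_n=\mathbb E[\phi(Z')\otimes H_n(\xi)]/\sqrt{n!}$ satisfy $\sum_n|\phi_n|^2\le1$.

Apply the contraction $(-D\Phi(\tilde x))^{\otimes n}$ to the last $n$ factors of $\phi_n$, and call the resulting sequence $\phi^\sharp(Z)$. Then $|\phi^\sharp|\le1$, the function $\phi^\sharp$ does not depend on $y_l$, and the mean above equals the partial inner product $\langle\phi^\sharp(Z),\mathbf e_l\rangle$.

*Iteration.* Define deterministic functions $f_k=f$ and $f_l=f_{l+1}^\sharp$. Let $Z^i_l$ be the state of particle $i$ at time $t_l$. Let $\Delta_l$ be $\frac1N\sum_if_l(Z^i_l)$ minus its conditional mean given the past up to $t_{l-1}$, or minus its mean if $l=0$. The difference in (7) telescopes to

$$\sum_{l=0}^k\Big\langle\Delta_l,\bigotimes_{l\le r<k}\mathbf e_r\Big\rangle .$$

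Tensor $\Delta_l$ with $\mathbf e(0)$ in the slots $r<l$. Since $\langle\mathbf e(0),\mathbf e_r\rangle=1$, the sum becomes $\langle\sum_l\Delta_l,\bigotimes_{r<k}\mathbf e_r\rangle$. This gives (7) with $\Xi=|\sum_l\Delta_l|$.

Ordered by step and then by particle, $\sum_l\Delta_l$ is a sum of $N(k+1)$ martingale differences, each of norm at most $2/N$. This gives the second-moment bound. By Pinelis (1994, Theorem 3.5), a Hilbert-valued martingale with increments bounded by $b_i$ has norm at least $\nu$ with probability at most $2\exp(-\nu^2/(2\sum b_i^2))$. This gives the tail bound. ∎

**Lemma 4 (Lowering the temperature).** *Let $\beta'=(1+\eta)\beta$, $|w_{1/\beta}|\le R$ and $0<\eta\le1/(4R)$. For every law $\mu$ in rescaled variables,*

$$\mathcal E_{1/\beta'}(\mu)\le8\,\mathcal E_{1/\beta}(\mu)+12\eta^2R^2.\tag{9}$$

*Proof.* Use primes for objects at $\beta'$, and let $\mathcal J=\mathcal J(w,w')$. Substituting $m(w)=w/\beta$ and $m(w')=w'/\beta'$ in (2) gives

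$$|w'-w|^2+\beta'\mathcal J=\eta\langle w,w'-w\rangle .$$

Hence $|w'-w|\le\eta R$ and $\beta'\mathcal J\le\eta^2R^2$. In particular $d\pi/d\pi'\le2$.

For $0<r\le2$ we have $(r-1)^2\le2(r-1)\log r$, so $\chi^2(\pi\|\pi')\le2\mathcal J$. The triangle inequality now gives

$$\chi^2(\mu\|\Pi')\le4\chi^2(\mu\|\Pi)+4\mathcal J,\qquad\Big|\beta'\!\int\Phi\,d\mu-w'\Big|\le2\Big|\beta\!\int\Phi\,d\mu-w\Big|+2\eta R .$$

Multiply the first inequality by $\beta'\le2\beta$, square the second, and add. ∎

## C Verification of assumptions

### C.1 The source condition and Corollary 3

Since $m(w_*)=0$, identity (2) gives $0\le\lambda\langle w_\lambda,w_*-w_\lambda\rangle$. Thus $|w_\lambda|\le R$ for all $\lambda$, and $\log(d\rho_\lambda/d\pi_0)$ has oscillation at most $2R$.

Both priors have Poincaré constant one. Perturbing the log-density by a function of oscillation $o$ reduces this constant by at most a factor $e^{o}$ (the Holley–Stroock argument). So Assumption 2 holds with $\alpha=e^{-2R}$, and Corollary 3 follows from Theorem 2.

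### C.2 Neural networks and KSD

In Section 4.1, zero lies in the relative interior of the convex hull of $\Phi(\mathcal X)$. For each nonzero $w$ in the span of $\Phi(\mathcal X)$, the function $\langle w,\Phi\rangle$ is therefore negative on an open set, and $A(tw)\to\infty$ as $t\to\infty$. So the convex function $A$ attains its minimum on this finite-dimensional span. At a minimizer, $m(w_*)=0$.

In Section 4.3, the equation $\operatorname{div}(\pi\xi)=-\pi(\varphi-\int\varphi\,d\pi)$ has the smooth solution

$$\xi=-\pi^{-1}\nabla\Delta^{-1}\Big[\pi\Big(\varphi-\int\varphi\,d\pi\Big)\Big].$$

A constant multiple $w_*$ of $\xi$ satisfies $\pi_{w_*}=\pi$. Integration by parts gives $\mathcal D(\pi)=0$.

### C.3 Proof of Theorem 5

In this proof, constants depend on $\pi$ and $k$. For the Matérn kernel with $r\ge s$ we have $\varphi\in\mathcal H$, and Corollary 3 applies with $w_*=-\varphi$.

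In general, take $\varphi$ to have zero mean under $\pi_0$. By Appendix A.1, $-w_\lambda$ minimizes the convex functional

$$\Psi(f)=\tfrac\lambda2|f|_{\mathcal H}^2+\mathsf{KL}(\pi\|\pi_{-f}),\qquad|f|^2_{\mathcal H}=\sum_n|\hat f_n|^2/k_n .$$

The minimizer has zero mean, so we restrict to such $f$. If $\|f-\varphi\|_\infty\le2$, the second term is comparable to $\|f-\varphi\|_{L^2}^2$, by Taylor's formula for the log-partition function.

Define

$$n_\lambda=\sum_n\min(1,k_n/\lambda),\qquad\epsilon_\lambda=\sum_n\min(1,\lambda/k_n)|\hat\varphi_n|^2 .$$

- For the Matérn kernel, put $\Lambda=\lambda^{-1/(2s)}$. Then $n_\lambda\lesssim\Lambda^d$ and $\epsilon_\lambda\lesssim\Lambda^{-2\min(r,s)}$.
- For the Gaussian kernel, put $\Lambda=\sqrt{\log(1/\lambda)}$. Splitting the two sums at $k_n=\lambda^2$ and $k_n=\sqrt\lambda$ respectively gives $n_\lambda\lesssim\Lambda^d$ and $\epsilon_\lambda\lesssim\Lambda^{-2r}+\sqrt\lambda$.

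In both cases $n_\lambda\epsilon_\lambda\to0$ as $\lambda\to0$.

Let $f^\circ$ be the Fourier truncation of $\varphi$ to $\{n:k_n\ge\lambda\}$. The Fourier series of $\varphi$ converges absolutely. So for small $\lambda$ we have $\|f^\circ-\varphi\|_\infty\le1$ and $\Psi(f^\circ)\lesssim\epsilon_\lambda$.

Suppose the minimizer is at uniform distance more than one from $f^\circ$. By convexity, some $f$ on the segment between them satisfies $\|f-f^\circ\|_\infty=1$ and $\Psi(f)\le\Psi(f^\circ)$. The Cauchy–Schwarz inequality then gives

$$1\le n_\lambda\big(\|f-f^\circ\|_{L^2}^2+\lambda|f-f^\circ|^2_{\mathcal H}\big)\lesssim n_\lambda\big(\Psi(f)+\Psi(f^\circ)\big)\lesssim n_\lambda\epsilon_\lambda ,$$

which is false for small $\lambda$.

Thus $\log\rho_\lambda$ has bounded oscillation for small $\lambda$. For the remaining $\lambda$, its oscillation is at most $2/\lambda$. Hence all the $\rho_\lambda$ share a Poincaré constant $\alpha>0$.

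Finally, $\Psi(-w_\lambda)\le\Psi(0)$ gives $|w_\lambda|^2\le2\,\mathsf{KL}(\pi\|\pi_0)/\lambda$. Apply Theorem 2 with $R\asymp\lambda^{-1/2}$ and $\lambda\asymp\varepsilon^2$. ∎

## D Continuous-time results

We prove Theorem 1 in rescaled variables. MULD is the $\mathcal L$-process with the bounded additional force $-D\Phi^*z_t$, where $z_t=\beta e_t$. By Girsanov's theorem, $\|u_t\|$ is locally bounded. Lemma 1 therefore applies with $G=-uD\Phi^*z$, and $\|G\|\le|z|\,\|u\|$.

For $V=\beta Q(u)+\frac12|z|^2$, it gives

$$\dot V\le-\big(\tfrac a2-2|z|^2\big)\beta\|u\|^2-a|z|^2 .$$

So $\dot V\le-aV/3$ while $|z|^2\le a/8$. We have $\frac14\mathcal E\le V\le\frac34\mathcal E$ and $|z|^2\le2V$. Since $V_0<a/16$, the condition on $z$ holds for all time. Grönwall's inequality and a return to the original time scale finish the proof. ∎

## E Discretization analysis

### E.1 Parameters

Let $\ell=\log(e/\lambda)$, and let $c_1,c_2$ be small universal constants. Set

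$$\begin{gathered}\delta=c_1\Big(\frac a{R\ell}\Big)^2,\qquad\eta=\frac\delta{4R},\qquad J=\min\Big\{j:\lambda(1+\eta)^j\ge\frac1{2\delta}\Big\},\qquad\lambda_j=\lambda(1+\eta)^{J-j},\\T=\frac{61(J+1)}a,\qquad M=C_0R^3d^2T,\qquad h=\frac{c_2a\delta^2}{M^2},\qquad K_j=\Big\lceil\frac{60}{ah\sqrt{\lambda_j}}\Big\rceil.\end{gathered}\tag{10}$$

At every stage,

$$\delta\le\beta\le1/\lambda,\qquad\beta\tau^2=h^2,\qquad\tau\le1,\qquad hM^2\le\delta.\tag{11}$$

The total rescaled time is at most $T$. Since $J+1\le C(R/\delta)(\ell+\log(1/\delta))$, we have $\delta^2T\le C\sqrt{c_1}$. We choose $c_1$ so that

$$9\delta^2T\le1,\qquad6\delta^2\le a/24,\qquad\delta\le1/144.\tag{12}$$

The quantities $1/\delta$, $1/\eta$, $J$, $M$ and $1/h$ are all at most $\Gamma^C$. Summing a geometric series gives $K\le\Gamma^C\lambda^{-1/2}$.

### E.2 One stage

**Lemma 5.** *Consider the tracer during one stage, with time counted from the start of that stage. Suppose all earlier fields have norm at most $2R$ and $\mathcal E_{1/\beta}(\mu_0)\le\delta^2$. As long as*

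$$\big|y_k/\beta-\mathbb E\Phi(\tilde x_k)\big|\le h\lambda^{3/2},\tag{13}$$

*we have $|y_k-w|\le3\delta$. If (13) holds throughout the stage, then $\mathcal E_{1/\beta}\le\delta^2/100$ at its end.*

*Proof.* Let $\vartheta=\frac{\tau^2}8\int\Delta\Phi\,d\pi$, so that $|\beta\vartheta|\le h^2d/8\le h$. For $t\in[t_k,t_{k+1})$, define

$$z_k=\beta\big(e_{t_k}+\tfrac\tau2\dot e_{t_k}+\vartheta\big),\qquad\zeta_t=\beta(e_t+\vartheta)-z_k,\qquad Y_t=\beta\|u_t\|^2+|z_k|^2 .$$

By (4), at a grid point where $Y$ or $\mathcal E_{1/\beta}$ is at most one,

$$\big|\sqrt Y-\sqrt{\mathcal E_{1/\beta}}\big|\le3h.\tag{14}$$

We prove by induction that $Y_{t_k}\le6\delta^2$. This holds for $k=0$ by (14). Assume it holds up to index $k$.

*Step 1: the field.* Taylor's formula and Lemma 2 give

$$\Big|\mathbb E\Phi(\tilde x_k)-\frac{w+z_k}\beta\Big|\le M\tau^2\big(\|u_{t_k}\|+\tau\big)\le\frac{2Mh^2}{\beta^{3/2}}.$$

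Write $y_k=w+z_k+\epsilon_k$. By (11) and (13),

$$\max(1,\sqrt\beta)\,|\epsilon_k|\le3h.\tag{15}$$

Hence $|y_k-w|\le3\delta$ and $|y_k|\le2R$. So Lemma 2 applies throughout step $k$.

*Step 2: the Lyapunov function.* We have $\zeta_t=\beta(e_t-e_{t_k}-\frac\tau2\dot e_{t_k})$ and $|e''|\le M$. Expanding around $t$ gives

$$|\zeta_t|\le\beta\big(\tfrac\tau2|\dot e_t|+M\tau^2\big)\le\tfrac h2\sqrt\beta\,\|u_t\|+h.\tag{16}$$

Define $V_t=\beta Q(u_t)+W_t+h$, where

$$W_t=\tfrac12|z_k|^2+\langle z_k,\zeta_t\rangle=\tfrac12|\beta(e_t+\vartheta)|^2-\tfrac12|\zeta_t|^2 .$$

By (16), $|\langle z_k,\zeta_t\rangle|\le h(1+Y_t)$. Therefore

$$Y_t/5\le V_t\le Y_t+2h.\tag{17}$$

*Step 3: decay within a step.* Apply Lemma 1 with $z_t=z_k$ and

$$G_t=-u_tD\Phi^*z_k-g_tD\Phi^*\epsilon_k+g_t\,\mathbb E[b_t\mid x_t,v_t].$$

Since $\|g_t\|^2\le1+Y_t/\beta$, Lemma 2, (11) and (15) give

$$2\beta\|G_t\|^2\le6|z_k|^2\beta\|u_t\|^2+Ch(1+Y_t).$$

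Here $6|z_k|^2\le a/4$, by (12).

The derivative $\dot W_t=\beta\langle z_k,\dot e_t\rangle$ cancels the corresponding term from Lemma 1. Also $\beta e_t=z_k+\zeta_t-\beta\vartheta$, so

$$-a\beta\langle z_k,e_t\rangle\le-a|z_k|^2+Ch(1+Y_t).$$

Combining these estimates with (17) and $h\le c_2a$, we get

$$\dot V_t\le-\tfrac a4Y_t+Ch(1+Y_t)\le-\tfrac a5V_t+Ch .$$

*Step 4: the jump between steps.* Let $\zeta_-$ and $\zeta_+$ be the values of $\zeta$ just before and at $t_{k+1}$. The jump of $V$ is $\frac12\langle\zeta_-+\zeta_+,\zeta_--\zeta_+\rangle$. The sum

$$\zeta_-+\zeta_+=\beta\Big(e_{t_{k+1}}-e_{t_k}-\tfrac\tau2\big(\dot e_{t_k}+\dot e_{t_{k+1}}\big)\Big)$$

is $\beta$ times a trapezoidal-rule error. Its norm is therefore at most $\beta\tau^3M/12\le\tau h$. Both $\zeta_-$ and $\zeta_+$ satisfy (16), so the jump is at most $\tau h(1+5V_{t_{k+1}-})$.

*Step 5: conclusion.* Steps 3 and 4 give $V_{t_{k+1}}\le e^{-a\tau/6}V_{t_k}+Ch\tau$. Iterating and using (14) and (17),

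$$Y_{t_{k+1}}\le5\delta^2e^{-at_{k+1}/6}+Ch/a .$$

For small $c_2$, the last term is at most $\delta^2/1000$, which closes the induction. The stage has length at least $60/a$, so $Y\le\delta^2/800$ at its end. Inequality (14) completes the proof. ∎

### E.3 Proof of Theorem 2

Take $\bar y_k=w_{\lambda_j}$ when step $k$ belongs to stage $j$. Apply Lemma 3 to $f(x,v)=\Phi(x+\tau_kv/2)$ at each index $k<K$, and to $f=\Phi$ at index $K$.

Put $\nu=h\lambda^{3/2}/2$. By (8), the $K+1$ variables $\Xi$ are all at most $\nu$ with probability at least $1-p$, provided that

$$N\ge8(K+1)\nu^{-2}\log\big(2(K+1)/p\big).$$

The stated condition on $N$ implies this. We work on that event, where the rest of the argument is deterministic.

*Initialization.* The first inverse temperature satisfies $\beta_0\le2\delta$, and $|w_{\lambda_0}|\le\beta_0$. Hence $|d\pi_0/d\rho_{\lambda_0}-1|\le3\beta_0$. It follows that

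$$\mathcal E_{\lambda_0}(\mu_0)\le9\beta_0^3+9\beta_0^4\le144\delta^3\le\delta^2 .$$

*Induction.* Suppose $|y_l-\bar y_l|\le3\delta$ for all $l<k$. By (12), the exponential in (7) is at most $e^{1/4}<2$. So (13) holds at index $k$, and Lemma 5 gives $|y_k-\bar y_k|\le3\delta$.

At the end of a stage, Lemmas 5 and 4 give

$$\mathcal E_{\lambda_{j+1}}\le\tfrac8{100}\delta^2+\tfrac{12}{16}\delta^2\le\delta^2 .$$

The induction therefore continues through all stages.

*Output.* At the final time, $\mathcal E_\lambda\le\delta^2/100$. Hence

$$\Big|\int\Phi\,d\mu_{\mathbf x_K}-\int\Phi\,d\rho_\lambda\Big|\le2\nu+\lambda\delta/10\le\lambda .$$

For a Borel set $E$, exchangeability gives $\mathbb P(x^i_K\in E)=\mathbb E\,\mu_{\mathbf x_K}(E)$. Apply Lemma 3 once more, with $f=\mathbf 1_E$. By (8), the new variable satisfies $\mathbb E\,\Xi\le\nu$. On the event above, the tracer's position law is within $\delta\sqrt\lambda/10$ of $\rho_\lambda$ in total variation. Therefore

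$$|\mathbb P(x^i_K\in E)-\rho_\lambda(E)|\le2\nu+\delta\sqrt\lambda/10+p\le\sqrt\lambda+p .\qquad∎$$

## F Methods for comparison

### F.1 Proof of Theorem 4(a)

Let $\sigma=\sqrt{24\varepsilon}\le1$ and $\pi\propto e^{\sigma\cos x_1}$ on $\mathbb T^2$. The number $b=\int\cos x_1\,d\pi$ is the Bessel ratio $I_1(\sigma)/I_0(\sigma)$, which lies in $[\sigma/3,\sigma/2]$. Take

$$\Phi(x)=\tfrac12\big(\sigma(e^{ix_1}-b),\,e^{ix_2}\big)\in\mathbb C^2\simeq\mathbb R^4 .$$

Assumption 1 holds, and Assumption 3 holds with $w_*=(-2,0)$. The second component keeps the smoothness of $F$ of order one. It does not affect the first coordinates of the particles.

Write $q=\frac1N\sum_je^{ix_1^j}$. The first coordinate of $D_\rho F$ is

$$\tfrac{\sigma^2}4\operatorname{Re}\big[\overline{(q-b)}\,ie^{ix_1}\big].$$

Run the same scheme with the same $\xi$ and with $b$ replaced by zero, and mark this run with primes. Its force commutes with translations, so the law of $q'_K$ is rotation invariant.

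Let $\Delta$ be the largest difference between corresponding first coordinates in the two runs. Since $\mathcal G\sigma^2\le2/3$,

$$\Delta\le\mathcal G\,\tfrac{\sigma^2}4(b+2\Delta)\le\tfrac16(b+2\Delta),$$

and so $\Delta\le b/4$.

If $\mathcal D(\mu_{\mathbf x_K})\le\varepsilon$, then $|q_K-b|\le\sigma/12\le b/4$, and thus $|q'_K-b|\le b/2$. This forces $q'_K\ne0$ and $\arg q'_K\in[-\pi/6,\pi/6]$, an event of probability at most $1/6$. ∎

### F.2 Proof of Theorem 4(b)

Let $n$ be the largest integer with $k_n>6\varepsilon$, and put $\sigma=\sqrt{k_n}$. Then $n\asymp\varepsilon^{-1/(2s)}$ and $\sigma^2\asymp\varepsilon$.

Take $\pi\propto e^{\sigma\cos nx}$. Since $|\sigma\cos(n\,\cdot)|_{\mathcal H}^2=1/2$, Assumption 3 holds with $R=1$. The Fourier coefficients of $\pi$ satisfy $|\hat\pi_n|\ge\sigma/3$ and $|\hat\pi_{ln}|\le C\sigma$ for $l\ne0$.

By induction, every law $\rho$ generated by the scheme is invariant under translation by $2\pi/n$. Let $\Delta=\max_{k\le K}\operatorname{ess\,sup}|x_k-\xi_k|$. Each $\xi_k$ is uniform, so $|\hat\rho_{ln}|\le|l|n\Delta$ for $l\ne0$. Therefore

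$$|D_\rho F|\le\sum_{l\ne0}|l|\,n\,k_{ln}\big(|l|n\Delta+C\sigma\big)\le C_s\,n\sigma^2(n\Delta+\sigma).$$

It follows that $n\Delta\le C_s\mathcal Gn^2\sigma^2(n\Delta+\sigma)$. If $\mathcal Gn^2\sigma^2\le1/(7C_s)$, then $n\Delta\le\sigma/6$, and the output satisfies

$$\mathcal D\ge\sqrt{k_n}\,|\hat\rho_n-\hat\pi_n|\ge\sigma^2/6>\varepsilon .$$

Reaching accuracy $\varepsilon$ thus requires $\mathcal G\gtrsim n^{-2}\sigma^{-2}\asymp\varepsilon^{-1+1/s}$. ∎
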